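# Convergence of the Generalized Nesterov Method with a Proximal Step

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the generalized Nesterov method, whose gradient correction $\gamma$ is chosen independently of the momentum $\beta$, when every iteration ends with an ordinary proximal step. We ask whether the nonsmooth term forces Nesterov's choice $\gamma=\beta$, and show that it does not. For every $\gamma\ge\beta/2$, the method converges on all convex composite problems if and only if it is stable on quadratics. For strongly convex problems we give an explicit region of tunings on which the worst-case rate is exactly the rate on quadratics. This region contains the triple momentum method, which therefore keeps its optimal rate $1-1/\sqrt\kappa$ when a standard proximal step is appended. We also find the leading constant of the worst-case rate for accelerated tunings with $\gamma$ above $1/2$. It does not depend on $\gamma$, so on composite problems the main gain comes from a smaller correction, which permits a longer step.

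## 1 Introduction

Nesterov's accelerated gradient method (NAG) uses the same coefficient for its momentum and for the point where it evaluates the gradient. Giving the two roles separate parameters leads to the generalized method (GNAG)

$$x_{k+1}=x_k+\beta(x_k-x_{k-1})-\alpha\nabla f\big(x_k+\gamma(x_k-x_{k-1})\big).$$

Fodor [7] studied how it depends on the gradient correction coefficient $\Gamma=\gamma/\beta$, and found numerically that $\Gamma>1$ can be faster than NAG. The theory in [7] concerns smooth strongly convex functions. Its two test problems, however, are the LASSO and $\ell_1$-regularized logistic regression. These have the form $\min f+g$ with $g$ nonsmooth, and such a term is normally handled by a proximal step. This gives the method we call PGNAG:

$$\begin{aligned}y_k&=x_k+\gamma(x_k-x_{k-1}),\\ x_{k+1}&=\operatorname{prox}_{\alpha g}\big(x_k+\beta(x_k-x_{k-1})-\alpha\nabla f(y_k)\big).\end{aligned}\tag{1}$$

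For $\Gamma=1$ this is FISTA [4] with constant momentum. Its classical proof uses that the gradient is evaluated at the point where the forward step starts, which fails for every other $\Gamma$. It is therefore natural to ask whether the freedom to choose $\Gamma$ survives the proximal step.

For $g=0$ much is known. The family contains the triple momentum method [16], whose rate is optimal [6], and the robust momentum methods [5]. Gannot [8] proved the rate $1-\frac23\kappa^{-1/2}+o(\kappa^{-1/2})$ for NAG, where $\kappa$ is the condition ratio, and Pokutta and Stellato [14] showed that it is sharp. Pasechnyuk-Vilensky and Takáč [13] found the leading constant for general tunings and showed that acceleration requires $\gamma\ge1/2$ in the limit.

For $g\ne0$, scheme (1) was analyzed by Liang, Fadili and Peyré [11] and by Johnstone and Moulin [9], who gave sufficient conditions for convergence and local rates. In our notation, the conditions of [9] are $\gamma\le1$, $\alpha L\gamma\le\beta$ and $\alpha L(1-\gamma)<2(1-\beta)$. With $\alpha=1/L$ they exclude every fixed $\Gamma\ne1$ as $\beta\to1$. Upadhyaya, Berg Thomsen, Dieuleveut and Taylor [15] recently reached the triple momentum rate on composite problems with a different method, which applies a proximal step of length $1/\sqrt{mL}$ to an auxiliary sequence.

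In this paper we determine, for every $\Gamma\ge1/2$, exactly which step sizes make (1) converge (Theorem 6). We then find its exact linear rate on an explicit region of tunings (Theorem 7), and deduce that the ordinary proximal step already gives the optimal rate (Corollary 8). Finally we compute the leading constant of the rate in the accelerated regime (Theorem 11). All the upper bounds come from one Lyapunov function.

## 2 Preliminaries

We first fix the problem class and then rewrite (1) as a linear system with two nonlinear inputs.

### 2.1 Problems and Rates

For $0\le m<L$, let $\mathcal C_{m,L}$ be the class of pairs $(f,g)$ on $\mathbb R^n$, with $n$ arbitrary, such that

- $f-\frac m2\|\cdot\|^2$ is convex and $\nabla f$ is $L$-Lipschitz,
- $g$ is proper, closed and convex,
- $f+g$ has a minimizer $x^\star$.

When $m>0$ we write $\kappa=L/m$. Throughout, $\alpha>0$, $0\le\beta<1$, $\gamma>0$ and $x_{-1}=x_0$.

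**Definition 1.** *For $m>0$, the worst-case rate $\rho_\star$ is the infimum of all $\rho>0$ for which there is a constant $C$ such that $\|x_k-x^\star\|\le C\rho^k\|x_0-x^\star\|$ for all problems in $\mathcal C_{m,L}$, all $x_0$ and all $k$.*

For $f(x)=\frac\lambda2x^2$ and $g=0$, the recursion (1) is linear with characteristic polynomial

$$\chi_\lambda(z)=(z-1)(z-\beta)+\alpha\lambda\big((1+\gamma)z-\gamma\big).$$

Let $\rho_q$ be the largest modulus of a root of $\chi_\lambda$ over $m\le\lambda\le L$.

**Lemma 1.** *If $m>0$ then $\rho_\star\ge\rho_q$. If $\alpha L(1+2\gamma)\ge2(1+\beta)$, the iterates for $f(x)=\frac L2x^2$, $g=0$ and $x_0\neq0$ do not converge.*

**Proof.** If $z_1,z_2$ are the roots of $\chi_\lambda$, then $x_k-z_2x_{k-1}=z_1^k(1-z_2)x_0$. Here $z_2\ne1$ because $\chi_\lambda(1)=\alpha\lambda>0$. This proves the first claim. In the second case $\chi_L(-1)=2(1+\beta)-\alpha L(1+2\gamma)\le0$, so we can take $z_1\le-1$. □

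### 2.2 Smooth Convex Functions

We use the standard fact that a smooth convex function is a Moreau envelope, in the following form.

**Lemma 2.** *Let $h$ be convex with $\ell$-Lipschitz gradient, $\ell>0$, and let $h\ge0=h(0)$. There is a closed convex function $\phi\ge0=\phi(0)$ such that*

$$\nabla h(y)\in\partial\phi\big(y-\nabla h(y)/\ell\big)\quad\text{for all }y.$$

*Moreover, if $u\in\partial\phi(p)$, $\phi(p')<\infty$ and $0\le c\le1$, then*

$$u^T(p-cp')\ge\phi(p)-c\,\phi(p').\tag{2}$$

**Proof.** The function $h^*-\frac1{2\ell}\|\cdot\|^2$ is proper, closed and convex [3, Theorem 18.15]. Let $\phi$ be its conjugate. If $u=\nabla h(y)$, then $y-u/\ell\in\partial\phi^*(u)$, which is the stated inclusion. Taking $y=0$ shows that $0$ minimizes $\phi$, and we normalize $\phi(0)=0$. Inequality (2) is the subgradient inequality at the point $cp'$, combined with $\phi(cp')\le c\,\phi(p')$. □

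### 2.3 PGNAG as a Dynamical System

Fix a minimizer and translate it to the origin. For $0\le\mu\le m$ put $\ell=\alpha(L-\mu)$ and

$$h(x)=\alpha\Big(f(x)-f(0)-\nabla f(0)^Tx-\frac\mu2\|x\|^2\Big),\qquad \psi(x)=\alpha\big(g(x)-g(0)+\nabla f(0)^Tx\big).$$

Both functions are convex, nonnegative and zero at the origin, and $\nabla h$ is $\ell$-Lipschitz. Suppose that $\chi_\mu(z)=(z-\rho)(z-\rho t)$, that is,

$$\rho(1+t)=1+\beta-\alpha\mu(1+\gamma),\qquad\rho^2t=\beta-\alpha\mu\gamma.\tag{3}$$

Then (1) becomes

$$x_{k+1}=\rho(1+t)x_k-\rho^2t\,x_{k-1}-u_k-s_{k+1},\qquad u_k=\nabla h(y_k),\quad s_{k+1}\in\partial\psi(x_{k+1}).\tag{4}$$

**Definition 2.** *A triple $(\rho,\mu,t)$ with $0<\rho\le1$ and $0\le\mu\le m$ is admissible if it satisfies (3) and*

$$0\le t\le\rho,\qquad\beta\le(1+\rho)\gamma,\qquad\gamma(1-\rho^2)\le\rho^2,\qquad\chi_L(-\rho)\ge0.\tag{5}$$

## 3 A Lyapunov Function using IQCs

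In this section $(\rho,\mu,t)$ is admissible. We prove one integral quadratic constraint (IQC) for each input of (4) and add the two, following the approach of [10]. Both constraints are of Zames–Falb type [17], with exponential weights as in [10, 12]. The work lies in choosing them so that the cross terms between $u$ and $s$ cancel.

### 3.1 The Gradient

The first constraint exchanges surplus gradient correction for smoothness. It applies convexity to running averages of the points where gradients were taken.

**Lemma 3.** *Put $H=1+\gamma+\gamma/\rho$, $\ \delta=\chi_L(-\rho)/(\ell\rho H)\ge0$ and*

$$\xi_k=\rho(2+t)x_k-\rho^2t\,x_{k-1}-u_k.$$

*There are numbers $P_k\ge0$, given by (9) below, such that for $k\ge1$*

$$u_k^T(\xi_k-\rho^2\xi_{k-1})\ge P_k-\rho^2P_{k-1}+\frac\delta2\|u_k-\rho^2u_{k-1}\|^2.$$

**Proof.** Let $\phi$ be given by Lemma 2. Define $w_k$ by $w_{-1}=u_0$ and $(1+\gamma)w_k-\gamma w_{k-1}=u_k$ for $k\ge0$. Put

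$$\tilde y_k=y_k-u_k/\ell,\qquad\tilde x_k=x_k-w_k/\ell,\qquad a_k=w_k-\rho^2w_{k-1},\qquad b_k=w_k+\rho w_{k-1}.$$

We first decompose $\xi_k$. Let $A=\rho^2t/\gamma$ and $B=1+\rho-\beta/\gamma$, which are nonnegative by (5). By (3) we have $A(1+\gamma)+B=\rho(2+t)$. Hence

$$\xi_k=Ay_k+Bx_k-u_k,\qquad AH+B=2\rho(1+t).$$

Since $\chi_L(-\rho)=\chi_\mu(-\rho)-\ell\rho H=2\rho^2(1+t)-\ell\rho H$, it follows that $\delta=(A+B/H)/\ell-1$. Using $Hw_k=u_k+(\gamma/\rho)b_k$ we obtain

$$\xi_k=A\tilde y_k+B\tilde x_k+\delta u_k+Db_k,\qquad D=\frac{B\gamma}{\ell\rho H}\ge0.\tag{6}$$

We treat the four terms in turn. Since $u_k\in\partial\phi(\tilde y_k)$, inequality (2) gives

$$u_k^T(\tilde y_k-\rho^2\tilde y_{k-1})\ge\phi(\tilde y_k)-\rho^2\phi(\tilde y_{k-1}).$$

For the second term, note that $\tilde x_0=\tilde y_0$ and $(1+\gamma)\tilde x_k=\tilde y_k+\gamma\tilde x_{k-1}$. So every $\phi(\tilde x_k)$ is finite, and

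$$(1+\gamma)\phi(\tilde x_k)\le\phi(\tilde y_k)+\gamma\phi(\tilde x_{k-1}).\tag{7}$$

The number $c=\rho^2(1+\gamma)-\gamma$ lies in $[0,1]$ by (5), and $(1+\gamma)(\tilde x_k-\rho^2\tilde x_{k-1})=\tilde y_k-c\tilde x_{k-1}$. Thus (2) and (7) give

$$u_k^T(\tilde x_k-\rho^2\tilde x_{k-1})\ge\frac{\phi(\tilde y_k)-c\,\phi(\tilde x_{k-1})}{1+\gamma}\ge\phi(\tilde x_k)-\rho^2\phi(\tilde x_{k-1}).$$

For the last two terms we use the identity

$$p^T(p-p')=\tfrac12\big(\|p\|^2-\|p'\|^2\big)+\tfrac12\|p-p'\|^2.\tag{8}$$

As $\rho^4\le\rho^2$, it gives

$$u_k^T(u_k-\rho^2u_{k-1})\ge\tfrac12\big(\|u_k\|^2-\rho^2\|u_{k-1}\|^2\big)+\tfrac12\|u_k-\rho^2u_{k-1}\|^2.$$

Finally, $u_k=c_1a_k+c_2b_k$ with $c_1=H/(1+\rho)$ and $c_2=c/(\rho(1+\rho))$, both nonnegative. Also $b_k-\rho^2b_{k-1}=a_k+\rho a_{k-1}$. Two applications of (8) therefore give

$$\begin{aligned}u_k^T(b_k-\rho^2b_{k-1})&=c_1a_k^T(a_k+\rho a_{k-1})+c_2b_k^T(b_k-\rho^2b_{k-1})\\&\ge\frac{c_1}2\big(\|a_k\|^2-\rho^2\|a_{k-1}\|^2\big)+\frac{c_2}2\big(\|b_k\|^2-\rho^2\|b_{k-1}\|^2\big).\end{aligned}$$

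Adding the four bounds with the weights in (6) proves the lemma with

$$P_k=A\phi(\tilde y_k)+B\phi(\tilde x_k)+\frac\delta2\|u_k\|^2+\frac D2\big(c_1\|a_k\|^2+c_2\|b_k\|^2\big).\tag{9}$$

□

### 3.2 The Subgradient

From now on we use the scaled variables

$$X_k=\rho^{-k}x_k,\quad S_k=\rho^{-k}s_k,\quad U_k=\rho^{-k-1}u_k,\quad W_k=X_k-\rho X_{k-1},\quad T_k=X_k+X_{k-1}.$$

We also put $\nu=(1+t)/(1+\rho)$, which lies in $[\frac12,1]$. For $k\ge1$ let

$$G_k=\rho^{-2k}\psi(x_k),\qquad G_k^*=\rho^{-2k}\psi^*(s_k).$$

These numbers are finite and nonnegative. The next constraint compares each subgradient with the following iterate as well as with earlier ones. A forward comparison and a squared subgradient term also occur in the analysis of [15].

**Lemma 4.** *Put*

$$R_k=S_{k+1}^T\big((1+\nu)W_{k+1}+(1-\nu)W_k\big)+\nu\rho\,S_k^T(W_k-W_{k+1}).$$

*For $k\ge2$ we have $R_k\ge Q_{k+1}-Q_k$, where $Q_k=e_1G_k+e_2G_{k-1}+e_3G_k^*\ge0$ and*

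$$e_1=1+\nu-\nu\rho^2,\qquad e_2=\frac{1-\nu}\rho+\nu\rho,\qquad e_3=\nu(1-\rho)(1-\rho^2).$$

**Proof.** Since $(1+\nu)\rho-(1-\nu)=\rho+t$, we can write

$$R_k=S_{k+1}^T\big((1+\nu)X_{k+1}-(\rho+t)X_k-(1-\nu)\rho X_{k-1}\big)+\nu\rho\,S_k^T\big((1+\rho)X_k-X_{k+1}-\rho X_{k-1}\big).$$

Every product $S_i^TX_j$ with $i\neq j$ has a nonpositive coefficient. The Fenchel–Young inequality gives

$$S_i^TX_j\le\rho^{i-j}G_i^*+\rho^{j-i}G_j,$$

with equality when $i=j$. Substituting and collecting terms yields

$$R_k\ge e_1G_{k+1}+(e_2-e_1)G_k-e_2G_{k-1}+(1-\rho^2)\big(1+\nu+(1-\nu)\rho\big)G_{k+1}^*-e_3G_k^*.$$

The coefficient of $G_{k+1}^*$ is at least $e_3$, so the claim follows. □

### 3.3 Combining the Constraints

**Lemma 5.** *For $k\ge2$ the function*

$$\mathcal E_k=\nu\|W_k\|^2+\frac{(1-\nu)(1-\rho)}2\|T_k\|^2+\frac12\|S_k\|^2+Q_k+\rho^{-2k}P_{k-1}$$

*is nonnegative and satisfies*

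$$\mathcal E_k-\mathcal E_{k+1}\ge\frac\delta2\|U_k-\rho U_{k-1}\|^2+\frac\nu2\|S_{k+1}-\rho S_k\|^2+\frac{(1-\nu)\rho}2\|T_{k+1}-T_k\|^2.\tag{10}$$

*Moreover $\mathcal E_2\le C\|x_0\|^2$, where $C$ depends only on an upper bound for $\gamma$ and a positive lower bound for $\rho$.*

**Proof.** In the scaled variables, (4) reads $X_{k+1}=(1+t)X_k-tX_{k-1}-U_k-S_{k+1}$. By the choice of $\nu$, this is the same as

$$U_k+\nu(W_{k+1}-W_k+S_{k+1})+(1-\nu)(T_{k+1}-T_k+S_{k+1})=0.\tag{11}$$

Equation (4) also gives $\xi_k=x_{k+1}+\rho x_k+s_{k+1}$. With $\Delta_k=S_{k+1}-\rho S_k$, we therefore have

$$Y_k:=\rho^{-k-1}(\xi_k-\rho^2\xi_{k-1})=T_{k+1}-\rho T_k+\Delta_k=W_{k+1}+W_k+\Delta_k.$$

We take the inner product of (11) with $Y_k$. By Lemma 3,

$$U_k^TY_k\ge\rho^{-2k-2}P_k-\rho^{-2k}P_{k-1}+\frac\delta2\|U_k-\rho U_{k-1}\|^2.$$

Expanding the other two products gives the identities

$$\begin{aligned}(W_{k+1}-W_k+S_{k+1})^TY_k={}&\|W_{k+1}\|^2-\|W_k\|^2+S_{k+1}^T\Delta_k\\&+2S_{k+1}^TW_{k+1}+\rho S_k^T(W_k-W_{k+1}),\\[4pt](T_{k+1}-T_k+S_{k+1})^TY_k={}&\frac{1-\rho}2\big(\|T_{k+1}\|^2-\|T_k\|^2\big)+\frac{1+\rho}2\|T_{k+1}-T_k\|^2\\&+(T_{k+1}-T_k)^T\Delta_k+S_{k+1}^T\Delta_k+S_{k+1}^T(W_{k+1}+W_k).\end{aligned}$$

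In both we use the following consequence of (8):

$$S_{k+1}^T\Delta_k\ge\tfrac12\big(\|S_{k+1}\|^2-\|S_k\|^2\big)+\tfrac12\|\Delta_k\|^2.$$

In the second we then complete a square:

$$\frac{1+\rho}2\|T_{k+1}-T_k\|^2+(T_{k+1}-T_k)^T\Delta_k+\frac12\|\Delta_k\|^2\ge\frac\rho2\|T_{k+1}-T_k\|^2.$$

After weighting the two identities by $\nu$ and $1-\nu$, the remaining products of $S$ with $W$ add up to $R_k$. Lemma 4 now gives (10).

It remains to bound $\mathcal E_2$. From $\delta\ge0$ and the relations in the proof of Lemma 3, we have $\ell\le4$, $\ell\delta\le4$ and $A,B,\ell D\le3$. The maps $\operatorname{prox}_\psi$ and $I-\operatorname{prox}_\psi$ are nonexpansive and fix the origin. So (4) shows that $x_1,x_2,s_1,s_2,\tilde y_0,\tilde y_1$ are $O(\|x_0\|)$, and that $u_0,u_1,a_1,b_1$ are $O(\ell\|x_0\|)$. The function values are controlled by $\psi(x_k)+\psi^*(s_k)=s_k^Tx_k$, by $\phi(\tilde y_k)\le u_k^T\tilde y_k$, and by (7). Hence every term of $\mathcal E_2$ is $O(\|x_0\|^2)$, with constants of the stated kind. □

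## 4 Convergence for Convex Problems

Taking $\rho=1$ gives the exact range of step sizes. No strong convexity is needed, so the result covers both test problems of [7].

**Theorem 6.** *Let $\gamma\ge\beta/2$. The iterates of PGNAG converge to a minimizer for every problem in $\mathcal C_{0,L}$ and every starting point if and only if*

$$\alpha L(1+2\gamma)<2(1+\beta).\tag{12}$$

**Proof.** Necessity is Lemma 1. If (12) holds, the triple $(\rho,\mu,t)=(1,0,\beta)$ is admissible, with $\delta>0$ and $\nu<1$. Write $v_k=x_k-x_{k-1}$. Summing (10) shows that the three sequences

$$u_k-u_{k-1},\qquad s_{k+1}-s_k,\qquad v_{k+1}+v_k$$

are square summable. Equation (4) reads

$$v_{k+1}-\beta v_k=-u_k-s_{k+1}.\tag{13}$$

Taking differences and using $\beta<1$, we see that $v_{k+1}-v_k$ is square summable as well. Hence $\sum\|v_k\|^2<\infty$.

We finish with the argument of Alvarez and Attouch [1]. Let $p_k=\frac12\|x_k\|^2$. By (13),

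$$(p_{k+1}-p_k)-\beta(p_k-p_{k-1})=-x_k^T(u_k+s_{k+1})+\tfrac12\|v_{k+1}\|^2+\tfrac\beta2\|v_k\|^2.$$

We have $x_{k+1}^Ts_{k+1}\ge0$ and $y_k^Tu_k\ge\|u_k\|^2/\ell$, so

$$\begin{aligned}-x_k^T(u_k+s_{k+1})&=-x_{k+1}^Ts_{k+1}-y_k^Tu_k-(v_{k+1}-\gamma v_k)^Tu_k-v_{k+1}^T(v_{k+1}-\beta v_k)\\&\le\frac\ell4\|v_{k+1}-\gamma v_k\|^2-v_{k+1}^T(v_{k+1}-\beta v_k).\end{aligned}$$

Thus $[p_{k+1}-p_k]_+\le\beta[p_k-p_{k-1}]_++\eta_k$ for a summable sequence $\eta_k\ge0$. The positive increments of $p_k$ are then summable, and $p_k$ converges.

The minimizer placed at the origin was arbitrary, so $\|x_k-x^\star\|$ converges for every minimizer $x^\star$. In particular $(x_k)$ has a cluster point $\bar x$. Since $v_k\to0$, passing to the limit in (1) gives $\bar x=\operatorname{prox}_{\alpha g}(\bar x-\alpha\nabla f(\bar x))$. So $\bar x$ is a minimizer, and taking $x^\star=\bar x$ shows that $x_k\to\bar x$. □

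For $\alpha=1/L$ and $\beta>0$, the theorem gives convergence for $\frac12\le\Gamma<1+\frac1{2\beta}$. The bound $\Gamma\ge\frac12$ cannot be replaced by a smaller constant. Indeed, take $\alpha=1/L$, $\beta=(\sqrt\kappa-1)/(\sqrt\kappa+1)$ and a fixed $\Gamma<\frac12$. Then (12) holds, but for large $\kappa$ there are divergent trajectories already with $g=0$ [13].

## 5 Convergence Rates

In this section $m>0$.

### 5.1 Exact Linear Rates

**Theorem 7.** *Let $0<\rho<1$ satisfy*

$$|\gamma-\beta|\le\rho\gamma,\qquad\gamma(1-\rho^2)\le\rho^2,\qquad\beta\le\rho^3+\gamma(1-\rho)(1-\rho^2),\tag{14}$$

*and*

$$\chi_m(\rho)\ge0,\qquad\chi_L(-\rho)\ge0.\tag{15}$$

*Then for every problem in $\mathcal C_{m,L}$,*

$$\|x_k-x^\star\|\le\frac{C}{1-\rho}\,\rho^k\,\|x_0-x^\star\|,$$

*where $C$ depends only on an upper bound for $\gamma$ and a positive lower bound for $\rho$. In particular, if $0<\rho_q<1$ and (14) holds with $\rho=\rho_q$, then $\rho_\star=\rho_q$.*

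**Proof.** The second inequality in (14) gives $N:=(1+\gamma)\rho-\gamma>0$. Together with the third, it also gives $\beta\le\rho^2$. Define

$$\mu=\frac{(1-\rho)(\rho-\beta)}{\alpha N}>0.$$

Then $\chi_\mu(\rho)=0$ and $\chi_m(\rho)=\alpha(m-\mu)N$, so $\mu\le m$ by (15). The other root of $\chi_\mu$ is

$$\rho t=\frac{\beta-\alpha\mu\gamma}\rho=\frac{\beta-\gamma(1-\rho)}N.$$

The first inequality in (14) says that $t\ge0$ and $\beta\le(1+\rho)\gamma$. The third says that $t\le\rho$. Hence $(\rho,\mu,t)$ is admissible.

By Lemma 5, $\|W_k\|^2\le2\mathcal E_2$ for $k\ge2$. Since $X_k=\rho X_{k-1}+W_k$, we get

$$\|X_k\|\le\|X_1\|+\frac{\sqrt{2\mathcal E_2}}{1-\rho}\qquad(k\ge1),$$

which is the stated bound.

For $\rho=\rho_q$, the monic real quadratics $\chi_m$ and $\chi_L$ have their roots in $|z|\le\rho$, so (15) holds automatically. Lemma 1 then gives $\rho_\star=\rho_q$. □

We first apply the theorem to the robust momentum tunings of [5].

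**Corollary 8.** *Let $1-1/\sqrt\kappa\le\rho\le1-1/\kappa$ and*

$$\alpha=\frac{(1-\rho)(1-\rho^2)}m,\qquad\beta=\frac{\kappa\rho^3}{\kappa-1},\qquad\gamma=\frac\beta{\alpha L}.$$

*Then $\rho_\star=\rho$. In particular, PGNAG with the triple momentum tuning*

$$\rho=1-\frac1{\sqrt\kappa},\qquad\alpha=\frac{1+\rho}L,\qquad\beta=\frac{\rho^2}{2-\rho},\qquad\Gamma=\frac1{1+\rho}$$

*has worst-case rate exactly $1-1/\sqrt\kappa$ on $\mathcal C_{m,L}$.*

**Proof.** Here $\chi_m(z)=(z-\rho)(z-\rho^2)$ and $\chi_L(z)=z(z-1+\alpha L)$. The range of $\rho$ is equivalent to $\kappa(1-\rho)^2\le1\le\kappa(1-\rho)$. This gives

$$1-\rho^2\le\frac\beta\gamma=\alpha L\le1+\rho,\qquad\gamma(1-\rho^2)=\frac{\rho^3}{(\kappa-1)(1-\rho)}\le\rho^2.$$

So (15) and the first two inequalities in (14) hold, and the third is an equality. Theorem 7 gives $\rho_\star\le\rho$. Lemma 1 gives the reverse inequality, because $\rho$ is a root of $\chi_m$. □

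No first-order method has a better dimension-free rate than $1-1/\sqrt\kappa$, even for $g=0$ [6].

The equality $\rho_\star=\rho_q$ holds on an open set of tunings. If $\rho$ lies in the interior of the interval in Corollary 8, the first two inequalities in (14) are strict. Lowering $\beta$ slightly makes $\chi_m(\rho)$ negative and so raises $\rho_q$. The third inequality then becomes strict at $\rho_q$ too, because its right side increases with $\rho$ wherever the second holds. Strict inequalities persist for nearby tunings.

Next we consider the standard tuning used in [7].

**Corollary 9.** *Let $\kappa\ge2$, $\alpha\le1/L$, $\beta=\frac{1-\sqrt{m\alpha}}{1+\sqrt{m\alpha}}$ and $\rho=\beta^{1/3}$. If $\frac1{1+\rho}\le\Gamma\le\frac32$, then*

$$\rho_\star\le\beta^{1/3}\le e^{-\frac23\sqrt{m\alpha}}.$$

**Proof.** We have $\gamma=\Gamma\rho^3$, and $m\alpha\le\frac12$ implies $\rho>\frac12$. Then $\frac1{1+\rho}\le\Gamma\le\frac1{1-\rho}$ and $\Gamma\rho(1-\rho^2)\le\frac34$, so (14) holds. Next,

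$$\chi_L(-\rho)\ge\rho^2+\rho^3+\rho^4-\tfrac32\rho^3(1+\rho)\ge0.$$

Finally, $\sqrt{m\alpha}=(1-\rho^3)/(1+\rho^3)$ gives

$$\begin{aligned}\frac{(1+\rho^3)^2}{\rho(1-\rho)^2}\,\chi_m(\rho)&=(1+\rho+\rho^2)^2\big(1-\Gamma\rho^2(1-\rho)\big)-(1+\rho)(1+\rho^3)^2\\&\ge\tfrac12\big[3(\rho^2-\rho^3)+(2\rho+3\rho^5-5\rho^4)+\rho^6+\rho^7\big].\end{aligned}$$

This is nonnegative, since $2\rho+3\rho^5\ge5\rho^{17/5}\ge5\rho^4$ by the AM–GM inequality. So (15) holds and Theorem 7 applies. The last bound in the statement is $\frac{1-x}{1+x}\le e^{-2x}$. □

### 5.2 What Gradient Correction Cannot Improve

The gradient correction acts only on $f$. Placing all the difficulty in $g$ therefore gives a lower bound that holds for every $\gamma$.

**Lemma 10.** *Let $\alpha m<1$ and $\beta'=(\beta-\alpha m\gamma)/(1-\alpha m)$. Let $\hat f$ be $m$-strongly convex with $(1/\alpha)$-Lipschitz gradient and minimizer $0$. There is a pair $(f,g)\in\mathcal C_{m,L}$, with $f=\frac m2\|\cdot\|^2$ and minimizer $0$, on which PGNAG produces the same iterates as NAG does on $\hat f$ with step $\alpha$ and momentum $\beta'$.*

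**Proof.** Apply Lemma 2 to $h=\alpha(\hat f-\hat f(0)-\frac m2\|\cdot\|^2)$ with $\ell=1-\alpha m$, and put $g(x)=(\ell/\alpha)\,\phi(x/\ell)$. For any $y$, the point $y^+=y-\alpha\nabla\hat f(y)=\ell y-\nabla h(y)$ satisfies

$$\ell y-y^+\in\partial\phi(y^+/\ell)=\alpha\,\partial g(y^+).$$

Thus $y^+=\operatorname{prox}_{\alpha g}(\ell y)$. With $f=\frac m2\|\cdot\|^2$, the argument of the proximal map in (1) equals $\ell\big(x_k+\beta'(x_k-x_{k-1})\big)$, so the two recursions agree. □

For $\alpha=1/L$ we have $\beta'=\beta+(\beta-\gamma)/(\kappa-1)$. So no choice of $\Gamma$ gives a composite rate better than the smooth rate of NAG with this slightly changed momentum.

To turn this into a number, define for $d>0$

$$c(d)=\begin{cases}d/3,&d\le3/\sqrt2,\\ \big(d-\sqrt{d^2-4}\big)/2,&d>3/\sqrt2.\end{cases}$$

This exponent comes from the continuous heavy-ball equation [2, 13]. We use the following special case of [13, Theorem 2.6(a)].

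> Consider NAG with step $1/\hat L$ and momentum $1-d\varepsilon+o(\varepsilon)$, where $\varepsilon=\sqrt{m/\hat L}\to0$. For every $\eta>0$ and all sufficiently small $\varepsilon$, there are an $m$-strongly convex function with $\hat L$-Lipschitz gradient on some $\mathbb R^n$, a point $x_{-1}=x_0\ne x^\star$ and a constant $c_0>0$ such that $\|x_k-x^\star\|\ge c_0e^{-(c(d)+\eta)\varepsilon k}\|x_0-x^\star\|$ for all $k$.

**Theorem 11.** *Consider a family of classes and tunings with $\varepsilon=\sqrt{\alpha m}\to0$ and $\beta=1-d\varepsilon+o(\varepsilon)$, where $d>0$. Suppose that*

$$\liminf\gamma>\tfrac12,\qquad\gamma\varepsilon\to0,\qquad\limsup\alpha L(1+2\gamma)<4.$$

*Then*

$$\rho_\star=1-c(d)\sqrt{\alpha m}+o(\sqrt{\alpha m}).$$

**Proof.** Fix $0<c<c(d)$ and let $\rho=1-c\varepsilon$. The definition of $c(d)$ gives $3c<d$ and $c^2-dc+1>0$. For small $\varepsilon$, the first two inequalities in (14) follow from $\liminf\gamma>\frac12$ and $\gamma\varepsilon\to0$. The third follows from $\beta\le\rho^3$. Moreover

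$$\chi_m(\rho)=(c^2-dc+1)\varepsilon^2+o(\varepsilon^2)>0,\qquad\chi_L(-\rho)\ge(1+\rho)(\rho+\beta)-\alpha L(1+2\gamma)>0.$$

Theorem 7 therefore gives $\rho_\star\le1-c\varepsilon$.

Conversely, $\gamma\varepsilon\to0$ implies that the momentum in Lemma 10 satisfies $\beta'=1-d\varepsilon+o(\varepsilon)$. Combining that lemma with the cited result for $\hat L=1/\alpha$ gives $\rho_\star\ge e^{-(c(d)+\eta)\varepsilon}$ for small $\varepsilon$. Now let $c\uparrow c(d)$ and $\eta\downarrow0$. □

The standard tuning has $d=2$, so the constant $\frac23$ in Corollary 9 is sharp. The theorem does not require $\kappa\to\infty$, and it allows $\gamma\to\infty$. It thus applies to the proposal in [7] of taking $\alpha\ll1/L$ and increasing $\gamma$. As long as $\gamma\sqrt{\alpha m}\to0$, the larger correction recovers none of the leading-order speed lost to the shorter step.

## 6 Discussion

We asked whether a nonsmooth term forces the gradient correction to equal the momentum. For $\Gamma\ge1/2$, the proximal step leaves the range of convergent step sizes unchanged. On the region given by (14) it also leaves the linear rate unchanged, and this region contains the optimal tuning. In the accelerated regime of Theorem 11, the leading term of the rate depends only on $\alpha m$ and $\beta$, while (12) makes the largest step decrease with $\gamma$. For worst-case performance on composite problems one should therefore lower $\Gamma$ toward $1/2$ and lengthen the step. This does not conflict with the experiments in [7], which concern particular instances.

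Some questions remain open. For a fixed $\beta$ and $\Gamma<1/2$, we do not know whether the smooth and composite convergence regions agree. Outside the region (14) we have determined the rate only to leading order. Lemma 10 suggests that the lower-order benefit of a larger correction stops at $\Gamma=1$ on composite problems, but we have not proved this. Finally, the averaging in Lemma 3 still makes sense when $\gamma$ varies with $k$, so it may help in analyzing the decreasing schedules suggested in [7].
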